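\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\DeclareMathOperator{\Exp}{E}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\GHL}{X^2_{\mathrm{GHL}}}
\newcommand{\Prob}{\mathbb P}
\newcommand{\ii}{\mathrm i}

\begin{document}
\title{\textbf{\Large Higher-Order Accuracy of Hosmer-Lemeshow Tests for Generalized Linear Models with a Continuous Covariate}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Summary}
{\small The generalized Hosmer-Lemeshow (GHL) test is used by referring its statistic to a chi-squared table. Its groups jump as the parameter estimate moves, and its responses are often discrete, so standard higher-order theory does not say how accurate this is. We answer the question for generalized linear models with known dispersion, a smooth link, and a fixed number of bounded covariates, at least one of which is continuous and affects the mean. We use a fixed number of groups, with fixed endpoints or equal counts, and assume that the limiting covariance matrix has its largest possible rank. The chi-squared approximation then has error $O(1/n)$, and we give the $1/n$ term explicitly. For canonical links, including logistic and log-linear Poisson regression, we construct p-values from the fitted model whose error is $O(n^{-2})$, and more generally $O(n^{-r-1})$ for any prescribed $r$. No continuity correction is needed at any order. The grouping rule matters. In log-linear Poisson regression with jointly continuous covariates and groups of equal variance, the error is $O(1/n)$ with six or more groups, but it can be as large as $n^{-1/2}$ with two.

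\noindent\textit{Key Words:} Bartlett-type correction, data-dependent cells, Edgeworth expansion, generalized linear model, Hosmer-Lemeshow test}

\section{Introduction}

A fitted generalized linear model (GLM) is commonly checked by sorting the observations by fitted value, forming groups, and comparing observed and expected totals. Hosmer and Lemeshow (1980) proposed this procedure, the HL test, for logistic regression, and chose its reference distribution partly by simulation. Surjanovic, Lockhart and Loughin (2020), whom we cite as SLL, gave a version for a wide class of GLMs and proved that it has a chi-squared limit. A main attraction of their GHL test is that it needs no bootstrap.

That attraction depends on the limit being a good approximation. In the nine null settings of SLL, with only 100 observations, the estimated size of the 5\% test lies between 0.048 and 0.056. Their proof does not explain such accuracy. It replaces the fitted groups by the groups that the true parameter would produce. About $\sqrt n$ observations change group in this step, which perturbs the statistic by a term of order $n^{-1/4}$. Discrete responses are a second concern: even Pearson's statistic, with fixed cells and known probabilities, has lattice errors that smooth corrections cannot remove.

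We show that, with a continuous covariate and the usual groups, neither effect limits the accuracy of the test. Under Conditions (A)--(C) of the Appendix, the error is $O(1/n)$ for every natural exponential family and every smooth link, and its leading term can be estimated and removed. For canonical links the correction can be continued to any order. In particular, logistic regression with deciles of risk admits an explicit p-value whose null distribution is uniform up to any prescribed power of $1/n$. We also treat Poisson regression with groups of equal variance, where lattice effects return.

Section 2 gives notation and reviews earlier work. Section 3 describes the corrections and their scope, and Section 4 discusses limitations. The conditions and theorems are stated in the Appendix and proved in the Supporting Information.

\section{Background and Notation}

Let $(X_i,Y_i)$, $i=1,\ldots,n$, be independent copies of $(X,Y)$, with $X\in\mathbb R^d$. We work under the null hypothesis that, given $X=x$, the response has density
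\[
\exp\{y\theta-b(\theta)\},\qquad \theta=u(\beta_0^\top x),
\]
with respect to a nondegenerate measure $\mu_Y$. As functions of the linear predictor, the mean is $m=b'\circ u$ and the variance is $v=b''\circ u$. The link is \emph{canonical} if $u$ is linear.

For a trial value $\beta$, put $\eta_i=\beta^\top X_i$, $\theta_i=u(\eta_i)$, $v_i=v(\eta_i)$, $r_i=Y_i-m(\eta_i)$ and $e_i=r_i/v_i^{1/2}$. The observations are divided into $G\ge2$ groups by one of three rules.
\begin{itemize}
\item[(F)] \emph{Fixed endpoints.} Group $g$ is $\{i:k_{g-1}<\eta_i\le k_g\}$, where $-\infty=k_0<\cdots<k_G=\infty$.
\item[(Q)] \emph{Equal counts.} Group $g$ holds the $\eta_i$ of ranks $\lfloor n(g-1)/G\rfloor+1,\ldots,\lfloor ng/G\rfloor$, with ties broken by index. This is the usual HL rule.
\item[(V)] \emph{Equal variances.} The $g$th endpoint is the smallest $k$ with $\sum_{\eta_i\le k}v_i\ge(g/G)\sum_iv_i$. SLL use a sequential variant of this rule in their simulations.
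\end{itemize}
Let $I_i^{(g)}$ indicate membership of group $g$, let $G_n$ be the $G\times n$ matrix of these indicators, and let $V=\diag(v_i)$. The hat matrix $H$ is the orthogonal projection onto the column space of the matrix with rows $u'(\eta_i)v_i^{1/2}X_i^\top$. Set
\[
S_n=n^{-1/2}G_nr,\qquad \Sigma_n=n^{-1}G_nV^{1/2}(I-H)V^{1/2}G_n^\top .
\]
The statistic of SLL is $\GHL=S_n^\top\Sigma_n^+S_n$, with everything, including the groups, evaluated at the estimate $\beta_n$. Here $\beta_n$ is the root of the likelihood equations in a small fixed neighbourhood of $\beta_0$. It is the maximum likelihood estimate whenever the log-likelihood is concave.

Chi-squared tests with data-dependent cells have a well-developed first-order theory; see Rao and Robson (1974), Moore and Spruill (1975), Pollard (1979), Andrews (1988), and Delgado and Raiola (2026). SLL obtain their limit from the residual process of Stute and Zhu (2002). Ebrahim, Khattab and El-Kotory (2026) study the power of a modified HL test. We know of no earlier rate of convergence, or valid expansion, for the null distribution of an HL statistic with groups formed from the fitted values.

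Higher-order results are available in two neighbouring settings. For Pearson's statistic with $\nu+1$ fixed cells, the error is $O(n^{-\nu/(\nu+1)})$ (Esseen, 1945), and the expansion contains a lattice point remainder (Yarnold, 1972). G\"otze and Ulyanov (2003) obtain $O(1/n)$ when $\nu\ge5$. For smooth statistics, Chandra and Ghosh (1979) establish expansions under Cram\'er's condition. Harris (1985) gives the $1/n$ term for score tests, and Cordeiro, Ferrari and Paula (1993) evaluate it in GLMs with prespecified added regressors. Our first correction has their form. Their arguments do not justify it here, since the added regressors are discontinuous functions of $\beta_n$ and the group totals may be integers.

Several ideas in our proof have precedents. McCullagh (1986) studied goodness-of-fit statistics conditionally on the estimate, and Kong and Levin (1996) studied conditional expansions in logistic regression. Lemma 1 is a smoothed form of the density formula of Skovgaard (1990), combined with exponential tilting (Barndorff-Nielsen and Cox, 1979). The cancellation of odd terms is as in Barndorff-Nielsen and Hall (1988). Smoothing by one continuous component appears in Bai and Rao (1991), and Lemma 3 uses splitting and integration by parts in the manner of Bally and Caramellino (2016).

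\section{Methods and Test Statistics}

Let $\nu=G-1$ if $1/u'$ is affine, and $\nu=G$ otherwise. The first case includes canonical links and the Poisson square root link; in a model with an intercept, the residuals then sum to zero. Write $F_\nu$ and $f_\nu$ for the $\chi^2_\nu$ distribution function and density. Let $\Delta$ be the difference operator on the degrees of freedom:
\[
\Delta F_\nu=F_{\nu+2}-F_\nu,\qquad \Delta^2F_\nu=F_{\nu+4}-2F_{\nu+2}+F_\nu,\qquad\ldots
\]

\subsection{A Correction for Any Smooth Link}

Let $P$ be the orthogonal projection onto the column space of $(I-H)V^{1/2}G_n^\top$, so that $\GHL=e^\top Pe$. Define the standardized cumulants and link curvatures
\[
\rho_{li}=b^{(l)}(\theta_i)/v_i^{l/2},\qquad \kappa_i=u''(\eta_i)/\{u'(\eta_i)^2v_i^{1/2}\}.
\]
With $C=tP-H$, consider the following polynomial in $t$, of degree at most three:
\begin{align}
\mathcal P(t)={}&\frac18\sum_i\rho_{4i}C_{ii}^2+\sum_{i,j}\rho_{3i}\rho_{3j}\Big(\frac{C_{ii}C_{ij}C_{jj}}8+\frac{C_{ij}^3}{12}\Big)\notag\\
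&+\sum_{i,j}(I+C)_{ij}\Big\{\kappa_i\kappa_j\Big(\frac{H_{ii}H_{jj}}8-\frac{H_{ij}^2}4\Big)-\frac{\kappa_i\rho_{3j}H_{ii}C_{jj}}4\Big\}.\label{eq:P}
\end{align}
The second line vanishes for a canonical link. Evaluate $Q_1(t)=\mathcal P(t)-\mathcal P(0)$ at $\beta_n$, and set
\[
\widehat F_1=F_\nu+Q_1(\Delta)F_\nu,\qquad p_1=1-\widehat F_1(\GHL).
\]
Under the conditions of Theorem 1, the ordinary p-value has error $O(1/n)$ and $p_1$ has error $o(1/n)$. The correction involves neither the covariate density nor any derivative of the groups.

As an algebraic check, apply (\ref{eq:P}) to $k$ Poisson cells with means $n\pi_j$ and a fitted total. The coefficient of $t$ is zero, and eight times the coefficient of $t^2$ is $(\sum_j\pi_j^{-1}-k^2-2k+2)/n$. These are the classical corrections to the mean and variance of Pearson's statistic.

\subsection{Corrections of Every Order for Canonical Links}

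Define polynomials $T_j$ on $\mathbb C^n$ by the formal expansion
\begin{equation}\label{eq:T}
\exp\Big\{\sum_{l\ge3}\frac{\lambda^{l-2}}{l!}\sum_i\rho_{li}x_i^l\Big\}=\sum_{j\ge0}\lambda^jT_j(x).
\end{equation}
Let $\Xi$ be a centred normal vector with covariance matrix $C=tP-H$, in the formal sense that its moments are computed by the usual pairing rule. Put $\mathcal M(t,\lambda)=\sum_j\lambda^j\Exp T_j(\Xi)$. Since $T_j$ has the parity of $j$, only even powers of $\lambda$ occur, and we may write
\[
\frac{\mathcal M(t,\lambda)}{\mathcal M(0,\lambda)}=1+\sum_{j\ge1}\lambda^{2j}Q_j(t).
\]
Each $Q_j$ is a polynomial of degree at most $3j$ with $Q_j(0)=0$. For a canonical link, $Q_1$ agrees with the previous definition. Evaluating at $\beta_n$, set
\[
\widehat F_r=F_\nu+\sum_{j=1}^rQ_j(\Delta)F_\nu,\qquad p_r=1-\widehat F_r(\GHL).
\]
Under the conditions of Theorem 2, $p_r$ has error $O(n^{-r-1})$. The same theorem covers the original HL statistic. Its size is correct to $O(1/n)$ when it is referred to its estimated weighted chi-squared distribution in place of $\chi^2_{G-2}$.

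\subsection{GLMs for which the Results are Valid}

Condition (A) admits every combination of distribution and link in Table 1 of SLL, provided that the linear predictor stays positive and away from zero for the square root link. Condition (B) requires only one continuous explanatory variable. The model may also contain categorical variables, polynomial terms and interactions.

Condition (C) is a rank condition on the population covariance matrix $\Sigma$ alone. For the models of SLL it holds, for example, if all limiting groups have positive probability and the nonconstant covariates have a density that is positive on an open convex set and zero elsewhere. Indeed, a null vector of $\Sigma$ expresses a step function of $\beta_0^\top x$ as $u'(\beta_0^\top x)$ times a linear function of $x$. Continuity forces the step function to be constant, and then $1/u'$ is affine.

\section{Discussion}

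The proof integrates over the possible values of the estimate. For each value, the groups depend on the covariates alone, so their discontinuity does no harm. The remaining difficulty is the lattice structure of the observed totals. It disappears because covariates can move inside their groups, which changes the expected totals and leaves the partition intact.

In Poisson regression, rule (V) ties the expected totals to the partition, and this mechanism fails. Theorem 3 shows that the failure is real, but that it leaves the $O(1/n)$ rate intact for the customary ten groups. We have not settled rule (V) for $3\le G\le5$, or for other models.

Our results keep $d$ and $G$ fixed and take the dispersion as known. The probabilities are averaged over the random covariates. The constants depend on the model, and may be large when $\Sigma$ is nearly of lower rank or the continuous covariate has a weak effect. We report no simulations, so the numerical gain from the corrections at a given sample size remains to be studied.

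\section*{Appendix}

\noindent\textbf{Condition (A)}\\
The vector $X$ is bounded, its first coordinate is 1, and $\Exp(XX^\top)$ is positive definite. On an open interval containing the support of $\beta_0^\top X$, the function $u$ is infinitely differentiable, has $u'>0$, and takes values in the interior of the natural parameter space.

\medskip\noindent\textbf{Condition (B)}\\
We have $X=\chi(U,U^*)$, where $\chi$ is infinitely differentiable, $U$ is a bounded scalar and $U^*$ is a bounded vector with an arbitrary distribution $\mu$. The pair $(U,U^*)$ has a density $f$ with respect to the product of Lebesgue measure and $\mu$. With probability one, $f$ is continuous at $(U,U^*)$ and the derivative of $\beta_0^\top\chi$ in its first argument is nonzero there.

\medskip\noindent\textbf{Condition (C)}\\
Under rule (Q), the equation $\Prob(\beta_0^\top X\le k)=g/G$ has a unique solution $k_g$ for each $0<g<G$. Under rule (V), the same holds for the distribution of $\beta_0^\top X$ weighted by $v(\beta_0^\top X)$. Under rule (F), the $k_g$ are the given endpoints. Let $\iota$ be the vector of indicators of $k_{g-1}<\beta_0^\top X\le k_g$. The matrix
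\[
\Sigma=\Exp(v\,\iota\iota^\top)-\Exp(m'\iota X^\top)\{\Exp(u'm'XX^\top)\}^{-1}\Exp(m'X\iota^\top),
\]
with $v$, $m'$ and $u'$ evaluated at $\beta_0^\top X$, has rank $\nu$.

\medskip In the theorems, $d$, $G$ and the distribution of $(X,Y)$ are fixed, and the null hypothesis holds.

\begin{theorem}
Assume (A), (B) and (C), and use rule (F) or (Q). Then $\rank\Sigma_n=\nu$ with probability $1-O(n^{-A})$ for every $A$. The coefficients of $nQ_1$ converge in probability to those of a nonrandom polynomial $Q$, and
\[
\sup_x\big|\Prob(\GHL\le x)-F_\nu(x)-n^{-1}Q(\Delta)F_\nu(x)\big|=o(1/n).
\]
Thus the chi-squared approximation has error $O(1/n)$, and exactly this order unless $Q=0$. Moreover, $\sup_{0\le\alpha\le1}|\Prob(p_1\le\alpha)-\alpha|=o(1/n)$.
\end{theorem}

\begin{theorem}
Make the assumptions of Theorem 1, and let the link be canonical.
\begin{itemize}
\item[(i)] For every integer $r\ge0$,
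\[
\sup_{0\le\alpha\le1}|\Prob(p_r\le\alpha)-\alpha|=O(n^{-r-1}).
\]
\item[(ii)] In logistic regression, let $\widehat C_G=S_n^\top D^{-1}S_n$ be the HL statistic. Here $D=\diag\{n_g\bar\pi_g(1-\bar\pi_g)/n\}$, with $n_g$ the size and $\bar\pi_g$ the mean fitted value of group $g$. Fix $0<\alpha<1$. Let $\hat c$ be the $1-\alpha$ quantile of a sum of independent $\chi^2_1$ variables weighted by the eigenvalues of $D^{-1}\Sigma_n$. Then $\Prob(\widehat C_G>\hat c)=\alpha+O(1/n)$.
\end{itemize}
\end{theorem}

\begin{theorem}
Consider Poisson regression with the log link and rule (V). Assume (A) and (C), and suppose that the nonconstant covariates have a Lebesgue density on $\mathbb R^{d-1}$, $d\ge2$.
\begin{itemize}
\item[(i)] If $G\ge6$, then $\sup_x|\Prob(\GHL\le x)-F_{G-1}(x)|=O(1/n)$.
\item[(ii)] If $G=2$ and $m(\beta_0^\top x)<1/8$ on the support of $X$, then this supremum is at least $cn^{-1/2}$ for some $c>0$ and all large $n$.
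\end{itemize}
\end{theorem}

\section*{Supporting Information: Proofs of the Theorems}

\subsection*{S.1 Further Notation}

A quantity is \emph{negligible} if it is $O(n^{-A})$ for every $A$, and an event is negligible if its probability is. The letter $c$ denotes small positive constants. Write $\beta=\beta_0+h/\sqrt n$ and $\mathcal B_n=\{\beta:|h|\le\log n\}$. All bounds are uniform on $\mathcal B_n$, and all integrals in $h$ are over $|h|\le\log n$. We write $\Prob_\beta$ and $\Exp_\beta$ for the model with parameter $\beta$ and the same covariate distribution.

Let $q_i=(u'(\eta_i)X_i^\top,I_i^{(1)},\ldots,I_i^{(\nu)})^\top$. Factor $n^{-1}\sum_iv_iq_iq_i^\top=LL^\top$, where $L$ is the lower triangular Cholesky factor, with diagonal blocks $L_{11}$ and $L_{22}$ of sizes $d$ and $\nu$. Put
\[
Z=(Z_1,Z_2)=n^{-1/2}L^{-1}\sum_iq_ir_i .
\]
Then $\mathcal I=L_{11}L_{11}^\top$ is the average information, and $L_{22}L_{22}^\top$ is the leading $\nu\times\nu$ block of $\Sigma_n$. The vectors $Z_1$ and $Z_2$ are the coordinates of $e$ in orthonormal bases of the ranges of $H$ and $P$. At $\beta_n$ we have $Z_1=0$ and $\GHL=|Z_2|^2$.

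Let $\bar a=\bar a(\beta)$ be the vector of group averages $n^{-1}\sum_iI_i^{(g)}a_l(X_i,\beta)$, for a finite list of smooth functions $a_l$, and let $a_0$ be its population value at $\beta_0$. We take the list long enough that $L$, $D$, and the coefficients of the polynomials $n^jQ_j$ in use are smooth functions of $\bar a$. This is possible because the entries of $nH$ and $nP$ are bilinear in $v_i^{1/2}q_i$ and $v_j^{1/2}q_j$, so that sums over several observations factor into averages.

In all three theorems $\beta_0^\top X$ has a continuous distribution. Hoeffding's inequality and (C) therefore give, for each $\delta>0$ and outside a negligible event,
\begin{equation}\label{eq:good}
|\bar a(\beta)-a_0|\le\delta\ \text{ and the $g$th endpoint is within $\delta$ of $k_g$, for all }\beta\in\mathcal B_n,\ 0<g<G.
\end{equation}
By (C), $L$ is invertible when $\bar a$ is near $a_0$. If $\nu=G-1$, then $\Sigma_n$ annihilates the vector of ones. This proves the rank assertion of Theorem 1. Fix a smooth function $0\le\psi\le1$ that equals 1 near $a_0$ and is supported in a small neighbourhood of $a_0$.

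Let $M(a)$ be a $\nu\times\nu$ matrix function on that neighbourhood. It may depend on $n$, but $M$, $M^{-1}$ and each derivative of $M$ must be bounded uniformly in $n$. Our estimates depend on $M$ only through these bounds. Put
\[
W=(W_1,W_2)=(L_{11}Z_1,\;M(\bar a)Z_2).
\]
Thus $W_1$ is the score divided by $\sqrt n$, and it does not involve the groups. Let $J=-\partial W_1/\partial h$. With $\theta_i^0=u(\beta_0^\top X_i)$, define
\begin{gather*}
\Lambda=\sum_i\{b(\theta_i^0)-b(\theta_i)-b'(\theta_i)(\theta_i^0-\theta_i)\},\qquad
B_0=\sum_i\{\theta_i^0-\theta_i+n^{-1/2}u'(\eta_i)X_i^\top h\}r_i,\\
B=n^{-1}L_{11}^{-1}\Big\{\sum_iu''(\eta_i)X_iX_i^\top r_i\Big\}L_{11}^{-\top}.
\end{gather*}
Direct calculation gives
\begin{equation}\label{eq:tilt}
\det J\;\frac{d\Prob_{\beta_0}}{d\Prob_\beta}=\det\mathcal I\;\exp(-\Lambda-h^\top W_1)\,\det(I-B)\exp(B_0).
\end{equation}
Set $\omega=\psi(\bar a)\det\mathcal I\,\exp(-\Lambda)$. On the support of $\psi$ we have $\Lambda\ge c|h|^2$. The second-order Taylor polynomial of $\det(I-B)\exp(B_0)$ is
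\[
R=1+(B_0-\tr B)+\tfrac12(B_0-\tr B)^2-\tfrac12\tr(B^2).
\]
Let $N$ list $\sqrt nB_0$ and the entries of $\sqrt nL_{11}BL_{11}^\top$. Each entry of $N$ has the form $n^{-1/2}\sum_i\ell(X_i)r_i$, where $\ell$ and each of its derivatives are $O(1+|h|^2)$. The quantity $R$ is a quadratic polynomial in $N/\sqrt n$ with coefficients smooth in $\bar a$. For a canonical link, $N=0$ and $R=1$.

Finally, let $\varepsilon=n^{-A_0}$, with $A_0$ fixed and as large as required. Let $\phi_\varepsilon$ denote the $N(0,\varepsilon^2I)$ density in any dimension. Let $\zeta_1\in\mathbb R^d$ and $\zeta_2\in\mathbb R^\nu$ be standard normal vectors, independent of each other and of the data.

\subsection*{S.2 Proofs of Theorems 1 and 2}

The proofs use three lemmas, which are stated and proved in Section S.4.

\medskip\noindent\textbf{A basic expansion}

Fix $s\ge2$ and put $T=T_0+\cdots+T_s$. Given the covariates, $Z_2$ and $R$ are functions of $e$. For independent vectors $\gamma\sim N(0,I-H)$ and $\gamma'\sim N(0,I)$ in $\mathbb R^n$, define
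\begin{align*}
K_\beta(x)&=\Exp_{\gamma,\gamma'}\big[R(\gamma)\,T(\gamma+\ii\gamma')\,1\{|MZ_2(\gamma)|^2\le x\}\big],\\
\Omega_\beta&=(2\pi)^{-d/2}\psi(\bar a)(\det\mathcal I)^{1/2}\exp(-\Lambda).
\end{align*}
By Lemma 2, the contribution to $K_\beta$ of $T_j$ and the terms of degree $k$ in $R$ is $O\{n^{-(j+k)/2}(1+|h|^4)\}$. It vanishes by symmetry when $j+k$ is odd. We claim that, uniformly in $x\in[0,\infty]$,
\begin{equation}\label{eq:basic}
\Prob\{|W_2(\beta_n)|^2\le x\}=\int\Exp\{\Omega_\beta K_\beta(x)\}\,dh+
\begin{cases}O(n^{-s/2})&\text{for a canonical link},\\ o(1/n)&\text{for any link, if }s\ge3.\end{cases}
\end{equation}

To see this, apply Lemma 1(i) to the event $|W_2(\tilde\beta)+\varepsilon\zeta_2|^2\le x$. The main term is
\[
\int\int_{|w|^2\le x}\Exp_\beta\big[\omega R\,\phi_\varepsilon\{(0,w)-W\}\big]\,dw\,dh .
\]
The region $|w|>\log n$ contributes a negligible amount, by Bernstein's inequality given the covariates and the bound $\phi_\varepsilon(W_1)\le\varepsilon^{-d}$. On the remaining region we apply Lemma 2. Its error integrates to $O(n^{-s/2})$, and its main term also has negligible tails. If $e$ is standard normal, then $W_1$ has density $(2\pi)^{-d/2}(\det\mathcal I)^{-1/2}$ at zero, and $e$ given $W_1=0$ is $N(0,I-H)$. We therefore obtain the integral in (\ref{eq:basic}).

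The same calculation with $R$ replaced by 1 shows that $\int\Exp_\beta\{\omega\phi_\varepsilon(W_1)\}dh=O(1)$. Hence the remainder in Lemma 1(i) contributes $O(\delta_n)$. Finally, Lemma 1(ii) lets us pass to $W_2(\beta_n)$ at the cost of changing $\sqrt x$ by $n\varepsilon$. This changes the integral by $O(n\varepsilon)$, and (\ref{eq:basic}) follows for large $A_0$. As $A_0$ is arbitrary, the argument also shows that $\{\GHL>\log^2n\}$ is negligible.

\medskip\noindent\textbf{Evaluation of $K_\beta$}

Take $M=I$. For $\vartheta\ge0$, put $\tau=(1+2\vartheta)^{-1}$ and $t=\tau-1$. Multiplying the distribution of $\gamma$ by $\exp(-\vartheta\gamma^\top P\gamma)$ gives $\tau^{\nu/2}$ times the $N(0,I+C)$ distribution. Under the latter, $\Xi=\gamma+\ii\gamma'$ satisfies
\[
\Exp(\Xi\Xi^\top)=C,\qquad \Exp(\gamma\Xi^\top)=\Exp(\gamma\gamma^\top)=I+C .
\]
The Laplace--Stieltjes transform of $K_\beta$ is therefore $\tau^{\nu/2}\mathcal K_\beta(t)$, where $\mathcal K_\beta(t)=\Exp\{R(\gamma)T(\Xi)\}$ is a polynomial in $t$. Since $\Delta^lF_\nu$ has transform $\tau^{\nu/2}t^l$,
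\begin{equation}\label{eq:K}
K_\beta=\mathcal K_\beta(\Delta)F_\nu,\qquad K_\beta(\infty)=\mathcal K_\beta(0).
\end{equation}

\medskip\noindent\textbf{Proof of Theorem 1}

Take $M=I$ and $s=3$. From (\ref{eq:basic}) at $x$, subtract $F_\nu(x)$ times (\ref{eq:basic}) at $\infty$. This gives
\begin{equation}\label{eq:diff}
\Prob(\GHL\le x)-F_\nu(x)=\int\Exp\big[\Omega_\beta\{\mathcal K_\beta(\Delta)-\mathcal K_\beta(0)\}F_\nu(x)\big]dh+o(1/n).
\end{equation}
Up to $n^{-3/2}$ times a polynomial in $|h|$, the coefficients of $\mathcal K_\beta(t)-1$ are those of
\begin{equation}\label{eq:second}
\Exp\big\{T_2(\Xi)+(B_0-\tr B)T_1(\Xi)+\tfrac12(B_0-\tr B)^2-\tfrac12\tr(B^2)\big\},
\end{equation}
where $B_0$ and $B$ are evaluated at $\gamma$. To the same accuracy, we may replace $B_0$ by $\frac12y^\top By$, with $y=L_{11}^\top h$. Then $n$ times (\ref{eq:second}) is a polynomial in $(t,h)$ whose coefficients are smooth in $\bar a$.

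For fixed $h$, we have $\bar a\to a_0$ in probability, and $\Omega_\beta$ converges in probability to the normal density in $h$ under which $y$ is standard normal. Also $\Omega_\beta=O\{\exp(-c|h|^2)\}$. By dominated convergence, the limit of $n$ times (\ref{eq:diff}) is found by setting $\bar a=a_0$ and averaging over a standard normal $y$. Since $\frac12y^\top By$ has mean $\frac12\tr B$ and variance $\frac12\tr(B^2)$, the average of (\ref{eq:second}) is
\[
\Exp\big\{T_2(\Xi)-\tfrac12(\tr B)\,T_1(\Xi)+\tfrac18(\tr B)^2-\tfrac14\tr(B^2)\big\}.
\]
Here $T_1(\Xi)=\sum_i\rho_{3i}\Xi_i^3/6$ and $T_2(\Xi)=\sum_i\rho_{4i}\Xi_i^4/24+T_1(\Xi)^2/2$, while
\[
\tr B=\sum_i\kappa_iH_{ii}\gamma_i,\qquad \tr(B^2)=\sum_{i,j}\kappa_i\kappa_jH_{ij}^2\gamma_i\gamma_j .
\]
The pairing rule now gives exactly $\mathcal P(t)$. This proves the expansion. The functions $\Delta^lF_\nu$ are linearly independent, so the $1/n$ term vanishes only if $Q=0$.

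Let $F^{(n)}$ be the distribution function of $\GHL$. By the expansion its jumps are $o(1/n)$, so $F^{(n)}(\GHL)$ is within $o(1/n)$ of uniform in Kolmogorov distance. By the expansion and (\ref{eq:good}), for every $\delta>0$ the event $\sup_x|\widehat F_1(x)-F^{(n)}(x)|>\delta/n$ is negligible. The assertion about $p_1$ follows. \hfill$\bullet$

\medskip\noindent\textbf{Proof of Theorem 2}

(i) Take $s=2r+2$. Since $R=1$, the polynomial $\mathcal K_\beta(t)$ is the series $\mathcal M(t,1)$ truncated at order $s$. By the definition of the $Q_j$, uniformly in $y$ and on the support of $\psi$,
\begin{equation}\label{eq:ratio}
\mathcal K_\beta(\Delta)F_\nu(y)=\mathcal K_\beta(0)\widehat F_r(y;\bar a)+O(n^{-r-1}).
\end{equation}
For $l\ge1$, the function $\Delta^lF_\nu(y)$ is $yf_\nu(y)$ times a polynomial, and its derivative is $f_\nu(y)$ times a polynomial. Hence $\widehat F_r(\cdot\,;a)$ is increasing on $[0,\log^2n]$ for large $n$.

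Fix $0<x\le\frac14\log^2n$. Evaluating at $y=x(1\pm n^{-1/2})$ shows that the equation $\widehat F_r(y;a)=F_\nu(x)$ has a solution $y(a)$ between these two values. Implicit differentiation expresses each first derivative of $\log y(a)$ as $n^{-1}\Pi_1/(1+n^{-1}\Pi_2)$, where $\Pi_1$ and $\Pi_2$ are polynomials in $y(a)$ with uniformly smooth coefficients. Thus every derivative of $\log y(a)$ is $o(1)$, and $M(a)=\{x/y(a)\}^{1/2}I$ is admissible, uniformly in $x$.

For this $M$, equations (\ref{eq:K}) and (\ref{eq:ratio}) give $K_\beta(x)=K_\beta(\infty)F_\nu(x)+O(n^{-r-1})$. Applying (\ref{eq:basic}) at $x$ and at $\infty$ yields
\[
\Prob\{\GHL\le y(\bar a(\beta_n))\}=F_\nu(x)+O(n^{-r-1}).
\]
Up to a negligible event, the event on the left is $\{\widehat F_r(\GHL)\le F_\nu(x)\}$. Since $1-F_\nu(\frac14\log^2n)$ is negligible, monotonicity extends the bound to all levels.

(ii) At $\beta_n$, the first $\nu$ entries of $S_n$ are $L_{22}Z_2$, and the last is minus their sum. Thus $\widehat C_G=|M_0(\bar a)Z_2|^2$ for a smooth positive definite $M_0$, and the eigenvalues of $M_0^2$ are the nonzero eigenvalues of $D^{-1}\Sigma_n$. By the implicit function theorem, $\hat c$ is a smooth positive function of $\bar a$. Take $M=M_0/\hat c^{1/2}$ and $s=2$. The odd term vanishes, so $K_\beta(1)=1-\alpha+O(1/n)$ and $K_\beta(\infty)=1+O(1/n)$. Apply (\ref{eq:basic}) at 1 and at $\infty$. \hfill$\bullet$

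\subsection*{S.3 Proof of Theorem 3}

We use the following theorem of G\"otze (2004), proved earlier for $\nu\ge9$ by Bentkus and G\"otze (1997). \emph{Let $\nu\ge5$, and let the eigenvalues of the symmetric matrix $\Gamma$ lie in a fixed compact subset of $(0,\infty)$. For $\varrho\ge1$, the number of points of a translate of $\mathbb Z^\nu$ in $\{y:y^\top\Gamma y\le\varrho^2\}$ differs from the volume of this set by $O(\varrho^{\nu-2})$, uniformly in $\Gamma$ and in the translate.}

(i) Write $X=(1,X')$ and $\beta=(\beta^{(1)},\beta')$. Put $Y_+=\sum_iY_i$ and $S'=\sum_iX_i'Y_i$, and let $O=G_nY$ be the vector of observed totals. By (\ref{eq:good}), we may assume that for all $\beta\in\mathcal B_n$ group $g$ contains every observation in a fixed set $\mathcal X_g=\{x:k_{g-1}+2\delta<\beta_0^\top x<k_g-2\delta\}$ of positive probability. On $\mathbb R^{d-1}\times[-\pi,\pi]^G$, consider
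\[
(\xi,\vartheta)\mapsto\sum_g\Exp\big[1(X\in\mathcal X_g)\{1-\cos(\xi^\top X'+\vartheta_g)\}\big].
\]
Since $X'$ has a density, this continuous function vanishes only at the origin. By the Riemann--Lebesgue lemma it is bounded away from zero outside any neighbourhood of the origin. Hoeffding's inequality, applied on a grid of polynomial size, gives the same property for its sample version on $|\xi|\le\varepsilon^{-2}$, outside a negligible event.

Fix covariates outside these negligible events. Under $\Prob_\beta$, the characteristic function of $(S',O)$ has modulus
\[
\exp\Big[-\sum_{g,i}I_i^{(g)}m(\eta_i)\{1-\cos(\xi^\top X_i'+\vartheta_g)\}\Big].
\]
It is therefore exponentially small on $|\xi|\le\varepsilon^{-2}$ outside a fixed small neighbourhood of the origin.

\medskip\noindent\emph{The conditional distribution.} Let $\zeta$ be an independent standard normal vector in $\mathbb R^{d-1}$. Define $\tilde\beta$ by $\sum_iX_im(\tilde\beta^\top X_i)=(Y_+,S'+\varepsilon\zeta)$. As in Lemma 1, outside a negligible event $\tilde\beta$ lies in the ball of half the radius of $\mathcal B_n$, and $|\tilde\beta-\beta_n|\le\varepsilon$.

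Condition on $\tilde\beta=\beta$, which fixes the groups and $Y_+$. Change measure to $\Prob_\beta$ and complete the square in $\phi_\varepsilon$. For $o$ with sum $Y_+$, the conditional probability of $O=o$ is proportional to the joint density under $\Prob_\beta$ of $(S'+\varepsilon\zeta,O)$ at $(\Exp_\beta S'+\varepsilon^2(\beta_0'-\beta'),o)$. Invert the characteristic function, using (\ref{eq:cf}) below near the origin and the preceding bound elsewhere. The factor $\exp(-\varepsilon^2|\xi|^2/2)$ disposes of $|\xi|>\varepsilon^{-2}$. The conditional probabilities are found to be proportional to
\[
\exp(-|z|^2/2)\{1+n^{-1/2}\Pi_1(z)+n^{-1}\Pi_2(z)\}+O(n^{-3/2}).
\]
Here $z$, the value of $Z_2$, ranges over a translate of $n^{-1/2}L_{22}^{-1}\mathbb Z^\nu$. The polynomials have bounded coefficients, and $\Pi_1$ is odd. The points with $|z|>\log n$ have negligible total weight, by Bernstein's inequality.

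Multiply by the volume of a lattice cell and sum over $|z|^2\le x$. By G\"otze's theorem, the rescaled number of points in $|z|\le\varrho$ equals the volume of that ball plus $O\{n^{-1}(1+\varrho)^{\nu-2}\}$. Partial summation shows that the leading term contributes $(2\pi)^{\nu/2}F_\nu(x)+O(1/n)$. The sum of $\exp(-|z|^2/2)\Pi_1(z)$ is a Riemann sum of mesh $O(n^{-1/2})$ for an integral that vanishes, so it is $O(n^{-1/2})$. The other terms contribute $O(1/n)$. Hence the conditional distribution function of $|Z_2(\tilde\beta)|^2$ is $F_\nu+O(1/n)$, uniformly.

\medskip\noindent\emph{Removal of the perturbation.} It remains to show that $\tilde\beta$ and $\beta_n$ give the same groups with probability $1-O(1/n)$. The groups depend only on $\beta'$. They can change only at a hyperplane $\beta'^\top(X_i'-X_j')=0$, or where
\[
\Phi_{\mathcal A}(\beta')=\frac{\sum_{i\in\mathcal A}\exp(\beta'^\top X_i')}{\sum_i\exp(\beta'^\top X_i')}=\frac gG .
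\]
Here $\mathcal A$ is one of the $O(n^d)$ sets $\{i:\beta^\top X_i\le k\}$ with $\beta\in\mathcal B_n$ and $|k-k_g|\le\delta$. The derivative of $\log\Phi_{\mathcal A}$ in the direction $\beta_0'$ is a weighted mean of $\beta_0^\top X_i$ over $\mathcal A$, minus the corresponding mean over the whole sample. For small $\delta$ it is at most $-c$ throughout $\mathcal B_n$, outside a negligible event. The slopes in $\mathcal B_n$ within $\varepsilon$ of a change of groups therefore have volume $O(n^d\varepsilon)$.

The joint density of $(Y_+,S'+\varepsilon\zeta)$ is bounded, by the bound on the characteristic function. There are $O(n)$ relevant values of $Y_+$, and the change of variable to $\tilde\beta'$ has Jacobian $O(n^{d-1})$. So the groups differ with probability $O(n^{2d}\varepsilon)$. When they agree, $|Z_2(\beta_n)-Z_2(\tilde\beta)|\le n\varepsilon$ outside a negligible event. This proves (i).

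(ii) Outside a negligible event, all fitted means are at most $1/8$, and $(\Sigma_n)_{11}$ is within 10\% of $\sigma^2=\Sigma_{11}>0$. The expected total $E_1$ of the first group then lies in $[Y_+/2,\,Y_+/2+1/8]$. Since $O_1-Y_+/2$ is a multiple of $1/2$, we have $|O_1-E_1|\notin(1/8,3/8)$. Thus $\GHL=(O_1-E_1)^2/\{n(\Sigma_n)_{11}\}$ avoids the interval from $1/(36n\sigma^2)$ to $1/(9n\sigma^2)$. The $\chi_1^2$ probability of this interval is of order $n^{-1/2}$. \hfill$\bullet$

\subsection*{S.4 Three Lemmas}

We return to the assumptions of Theorem 1. Lemmas 1 and 2 both use Lemma 3, which is proved independently of them.

\begin{lemma}
Outside a negligible event, $W_1(\tilde\beta)=\varepsilon\zeta_1$ has a unique solution $\tilde\beta\in\mathcal B_n$. Put $\delta_n=\varepsilon\log^2n$ for a canonical link, and $\delta_n=n^{-3/2}\log^{12}n$ otherwise.
\begin{itemize}
\item[(i)] Let $0\le\Upsilon(\beta)\le1$ be any measurable function of $\beta$, the data and $\zeta_2$. Up to a negligible error,
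\[
\Exp\Upsilon(\tilde\beta)=\int\Exp_\beta\big[\Upsilon(\beta)\,\omega\{R+O(\delta_n)\}\,\phi_\varepsilon(W_1)\big]\,dh .
\]
\item[(ii)] With probability $1-O(n^{d+3}\varepsilon)$, we have $|W_2(\beta_n)-W_2(\tilde\beta)-\varepsilon\zeta_2|\le n\varepsilon$.
\end{itemize}
\end{lemma}

\noindent\textbf{Proof:} The responses have uniformly bounded exponential moments. By Bernstein's inequality, the eigenvalues of the symmetric matrix $J$ lie in $[c,1/c]$ throughout a small fixed ball about $\beta_0$, outside an event that is negligible under every $\Prob_\beta$, $\beta\in\mathcal B_n$. The map $h\mapsto W_1$ is then a diffeomorphism onto its image. For any $c'>0$, the event $|W_1(\beta_0)|+|\zeta_1|+|\zeta_2|>c'\log n$ is negligible under $\Prob_{\beta_0}$. Hence, outside a negligible event, $\beta_n$ and $\tilde\beta$ exist, are unique, lie in the ball of half the radius of $\mathcal B_n$, and satisfy $|\beta_n-\tilde\beta|\le\varepsilon$.

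Given the data, the density of $\sqrt n(\tilde\beta-\beta_0)$ is $\det J\,\phi_\varepsilon(W_1)$. Apply Fubini's theorem and (\ref{eq:tilt}). The region $|W_1|>\varepsilon\log n$ contributes a negligible amount. So do the events $\psi(\bar a)\ne1$ and $|N|>\log^4n$, since they are negligible under both $\Prob_{\beta_0}$ and $\Prob_\beta$, while $\phi_\varepsilon\le\varepsilon^{-d}$. Elsewhere the right side of (\ref{eq:tilt}) is $\omega\{R+O(\delta_n)\}$. This proves (i).

The groups can change only when $\beta$ meets one of $O(n^2)$ hyperplanes. These are $\beta^\top X_i=k_g$ under rule (F), and $\beta^\top(X_i-X_j)=0$ with $X_i\ne X_j$ under rule (Q). By (i), the probability that $\tilde\beta$ is within $\varepsilon$ of a given hyperplane $\mathcal H$ is, up to a negligible term, at most a constant times
\[
\int\Exp_\beta\big[1\{\operatorname{dist}(\beta,\mathcal H)\le\varepsilon\}\,\phi_\varepsilon(W_1)\big]dh .
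\]
Condition on two observations that determine $\mathcal H$. By Lemma 3, the characteristic function of $W_1$ is negligible for $|\xi|\ge\sqrt n$. It is an $n$th power, so this remains true when two summands are removed. Fourier inversion bounds the conditional mean of $\phi_\varepsilon(W_1)$ by $O(n^{d/2})$. The relevant slab of values of $h$ has volume $O(n\varepsilon)$, and the distribution of $\mathcal H$ does not depend on $\beta$. Summing over hyperplanes gives $O(n^{d+3}\varepsilon)$. When the groups do not change, $W_2$ is Lipschitz in $\beta$ with constant $O(\sqrt n)$ outside a negligible event. This proves (ii). \hfill$\bullet$

\begin{lemma}
Let $\Pi(N)$ be a monomial of degree $k\le2$ in $N$, multiplied by a smooth function of $\bar a$. Given the covariates, let $\varphi_j$ be the density of $W$ under the signed measure
\[
\Pi(N(e))\,\Exp_{\gamma'}\{T_j(e+\ii\gamma')\}\,\phi_1(e)\,de\qquad\text{on }\mathbb R^n .
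\]
On the support of $\psi$, $\varphi_j$ is a centred normal density, with covariance matrix bounded above and below, times a polynomial of bounded degree with coefficients $O\{n^{-j/2}(1+|h|^{2k})\}$. Uniformly in $w$,
\[
\Exp_\beta\{\omega\,\Pi(N)\,\phi_\varepsilon(w-W)\}=\Exp\Big\{\omega\sum_{j=0}^s\varphi_j(w)\Big\}+O(n^{-(s+1)/2}\log^4n).
\]
\end{lemma}

\noindent\textbf{Proof:} Condition on covariates with $\bar a$ in the support of $\psi$. Under $\Prob_\beta$ the $e_i$ are independent and standardized. The covariance matrix of $W$ is $\diag(\mathcal I,MM^\top)$, which is bounded above and below. For real $\xi$ and complex $\sigma$ with $|\sigma|\le1$, write
\[
\ii\xi^\top W+\sigma^\top N/(1+|h|^2)=x^\top e .
\]
Then $\max_i|x_i|=O\{n^{-1/2}(1+|\xi|)\}$. If $|\xi|\le c\sqrt n$, the conditional mean of $\exp(x^\top e)$ is $\exp(x^\top x/2)$ times the left side of (\ref{eq:T}) at $\lambda=1$. For $0\le\lambda\le1$, the combined exponent has real part at most $-c|\xi|^2+O(1)$, and its $j$th derivative in $\lambda$ is $O\{n^{-j/2}(1+|\xi|)^{j+2}\}$. Taylor's theorem in $\lambda$ gives
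\begin{equation}\label{eq:cf}
\Exp_\beta\{\exp(x^\top e)\mid X_1,\ldots,X_n\}=\exp(x^\top x/2)\sum_{j=0}^sT_j(x)+O\{n^{-(s+1)/2}\exp(-c|\xi|^2)\}.
\end{equation}
As a polynomial in $(\xi,\sigma)$, $T_j(x)$ has coefficients $O(n^{-j/2})$. By Cauchy's formula, (\ref{eq:cf}) may be differentiated $k$ times in $\sigma$ at zero. Also,
\[
\exp(x^\top x/2)\,T_j(x)=\int\exp(x^\top e)\,\Exp_{\gamma'}\{T_j(e+\ii\gamma')\}\,\phi_1(e)\,de ,
\]
as one sees by shifting $e$ and using the mean value property of polynomials. The differentiated terms, multiplied by $(1+|h|^2)^k$ and the coefficient of $\Pi$, are therefore the Fourier transforms of the $\varphi_j$. This gives their stated form.

Now multiply by $\omega$, average over the covariates, and invert the Fourier transform. On $|\xi|\le c\sqrt n$, replacing the smoothing factor $\exp(-\varepsilon^2|\xi|^2/2)$ by 1 costs $O(\varepsilon^2\log^4n)$. On $|\xi|>c\sqrt n$, the transforms of the $\varphi_j$ have negligible integrals. There the true transform is negligible by Lemma 3, and the smoothing factor has integral $O(\varepsilon^{-d-\nu})$. \hfill$\bullet$

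\medskip
The last lemma is where the continuous covariate enters. For integer responses it would be false conditionally on the covariates.

\begin{lemma}
Let $\Psi$ be either $\omega\Pi(N)$ or $\psi(\bar a)$. For every $c_0>0$, the quantity $\Exp_\beta\{\Psi\exp(\ii\xi^\top W)\}$ is negligible, uniformly in $\beta\in\mathcal B_n$ and $|\xi|\ge c_0\sqrt n$.
\end{lemma}

\noindent\textbf{Proof:} \emph{Step 1: finding observations that move the sum.} Let $q(x)$ be the analogue of $q_i$ at $\beta_0$, with endpoints $k_g$, and fix a unit vector $\alpha\in\mathbb R^{d+\nu}$. By (C), $\alpha^\top q(X)\ne0$ with positive probability. By (B), we can choose a value of $(U,U^*)$ at which all of the following hold:
\begin{itemize}
\item $f$ is positive and continuous, and $U^*$ is in the support of $\mu$;
\item $\eta=\beta_0^\top X$ is not one of the $k_g$;
\item $\alpha^\top q(X)\ne0$ and $\partial_U\eta\ne0$.
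\end{itemize}
At this point,
\begin{equation}\label{eq:move}
\partial_U\big[\alpha^\top q(X)\{y-m(\eta)\}\big]=\{\partial_U\alpha^\top q(X)\}\{y-m(\eta)\}-\alpha^\top q(X)\,m'(\eta)\,\partial_U\eta
\end{equation}
is an affine function of $y$ that is not identically zero. It is therefore nonzero at some $y$ in the support of $\mu_Y$.

By continuity, there is a bounded box around this value of $(U,U^*,Y)$ with three properties, for all nearby $\alpha$ and all $\beta$ near $\beta_0$. On the box, (\ref{eq:move}) has constant sign and absolute value at least $c$; the linear predictor stays in an interval bounded away from the $k_g$; and the joint density under $\Prob_\beta$ is at least $c$. By compactness of the sphere, finitely many boxes suffice, and there is a $\delta_0>0$ such that every cap of radius $\delta_0$ is served by a single box.

Write $W=n^{-1/2}A(\bar a)\sum_iq_ir_i$. The matrix $A$, its inverse and its derivatives are bounded. Choose the box that serves the cap centred at the direction of $A(a_0)^\top\xi$.

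\medskip\noindent\emph{Step 2: conditioning.} Let $p$ be the density proportional to $\exp\{-1/(1-y^2)\}$ on $(-1,1)$, rescaled to the $U$-side of the box. The lower bound on the density lets us write the distribution of one observation as a mixture of two components. In the first, which has a fixed positive weight, the observation lies in the box, and $U$ has density $p$ independently of $(U^*,Y)$.

Put $K=\lfloor n^{1/3}\rfloor$. Outside a negligible event, at least $K$ observations come from the first component. Call the first $K$ of these \emph{free}. Condition on the component labels and on all variables except the free values $U_1,\ldots,U_K$, which remain independent with density $p$.

Consider the event on which (\ref{eq:good}) holds, $|\sum_iq_ir_i|\le n^{3/4}$ and $|N|\le\log^4n$. Its complement is negligible, and $\Exp_\beta\Psi^2$ grows at most polynomially. We may therefore discard the conditioning values that give this event conditional probability zero. For the remaining values, the event holds at some configuration of $U_1,\ldots,U_K$. If $\delta$ is small, the free linear predictors lie strictly between the same two sample endpoints in every configuration. Under rules (F) and (Q), \emph{the partition is then the same for all configurations}. It follows that $|\bar a-a_0|\le2\delta$, $|\sum_iq_ir_i|=O(n^{3/4})$ and $|N|=O(\log^4n)$ for all of them.

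\medskip\noindent\emph{Step 3: integration by parts.} Let $\partial=\sum_{j=1}^K\partial/\partial U_j$, let $\Theta=\xi^\top W$, and put $\varrho=|\xi|/\sqrt n\ge c_0$. For each $l\ge1$,
\[
\partial^l\bar a=O(K/n),\qquad\partial^l\Lambda=O(Kn^{-1}\log^2n),\qquad\partial^lN=O(Kn^{-1/2}\log^2n).
\]
Hence $\partial^l\Psi=O(\log^8n)$ for $l\ge0$, and $\partial^l\Theta=O(\varrho K)$ for $l\ge1$. Furthermore,
\[
\partial\Theta=n^{-1/2}\xi^\top A(\bar a)\sum_{j\text{ free}}\frac{\partial(q_jr_j)}{\partial U_j}+O(\varrho Kn^{-1/4}).
\]
For small $\delta$, the direction of $A(\bar a)^\top\xi$ lies in the chosen cap. By Step 1 the $K$ summands have the same sign, and $|\partial\Theta|\ge c\varrho K$. Thus $\partial^l(1/\partial\Theta)=O\{1/(\varrho K)\}$ for every $l\ge0$.

Let $p^{\otimes K}=\prod_jp(U_j)$. The ratio $\partial^lp^{\otimes K}/p^{\otimes K}$ is a sum, with bounded coefficients, of products of variables $p^{(l_j)}(U_j)/p(U_j)$ over sets of at most $l$ indices, with each $l_j\ge1$. These variables have mean zero and finite moments, so products over different index sets are orthogonal. The second moment of the ratio is therefore $O(K^l)$, and $\int|\partial^lp^{\otimes K}|=O(K^{l/2})$.

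Integrate by parts $l$ times, using $\exp(\ii\Theta)=\partial\exp(\ii\Theta)/(\ii\,\partial\Theta)$. There are no boundary terms, and
\[
\Big|\int\Psi\exp(\ii\Theta)\,p^{\otimes K}\Big|=O\{(\varrho K)^{-l}K^{l/2}\log^8n\}=O(n^{-l/6}\log^8n).
\]
Since $l$ is arbitrary, the lemma follows. \hfill$\bullet$

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=0pt}
\item Andrews, D.W.K. (1988). Chi-square diagnostic tests for econometric models: theory. \emph{Econometrica} 56.
\item Bai, Z.D. and Rao, C.R. (1991). Edgeworth expansion of a function of sample means. \emph{Ann. Statist.} 19.
\item Bally, V. and Caramellino, L. (2016). Asymptotic development for the CLT in total variation distance. \emph{Bernoulli} 22.
\item Barndorff-Nielsen, O.E. and Cox, D.R. (1979). Edgeworth and saddle-point approximations with statistical applications. \emph{J. Roy. Statist. Soc. B} 41.
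\item Barndorff-Nielsen, O.E. and Hall, P. (1988). On the level-error after Bartlett adjustment of the likelihood ratio statistic. \emph{Biometrika} 75.
\item Bentkus, V. and G\"otze, F. (1997). On the lattice point problem for ellipsoids. \emph{Acta Arith.} 80.
\item Chandra, T.K. and Ghosh, J.K. (1979). Valid asymptotic expansions for the likelihood ratio statistic and other perturbed chi-square variables. \emph{Sankhy\=a A} 41.
\item Cordeiro, G.M., Ferrari, S.L.P. and Paula, G.A. (1993). Improved score tests for generalized linear models. \emph{J. Roy. Statist. Soc. B} 55.
\item Delgado, M.A. and Raiola, A. (2026). Regression model checks using data-dependent partitions. arXiv:2611.36087.
\item Ebrahim, E.K., Khattab, I.G. and El-Kotory, A. (2026). A modified Hosmer-Lemeshow goodness-of-fit test for asymmetric links: second-order power and robustness. arXiv:2607.15454.
\item Esseen, C.-G. (1945). Fourier analysis of distribution functions. \emph{Acta Math.} 77.
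\item G\"otze, F. (2004). Lattice point problems and values of quadratic forms. \emph{Invent. Math.} 157.
\item G\"otze, F. and Ulyanov, V.V. (2003). Asymptotic distribution of $\chi^2$-type statistics. Preprint, Universit\"at Bielefeld.
\item Harris, P. (1985). An asymptotic expansion for the null distribution of the efficient score statistic. \emph{Biometrika} 72.
\item Hosmer, D.W. and Lemeshow, S. (1980). Goodness of fit tests for the multiple logistic regression model. \emph{Comm. Statist. Theory Methods} 9.
\item Kong, F. and Levin, B. (1996). Edgeworth expansions for the conditional distributions in logistic regression models. \emph{J. Statist. Plann. Inference} 52.
\item McCullagh, P. (1986). The conditional distribution of goodness-of-fit statistics for discrete data. \emph{J. Amer. Statist. Assoc.} 81.
\item Moore, D.S. and Spruill, M.C. (1975). Unified large-sample theory of general chi-squared statistics for tests of fit. \emph{Ann. Statist.} 3.
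\item Pollard, D. (1979). General chi-square goodness-of-fit tests with data-dependent cells. \emph{Z. Wahrsch. Verw. Gebiete} 50.
\item Rao, K.C. and Robson, D.S. (1974). A chi-square statistic for goodness-of-fit tests within the exponential family. \emph{Comm. Statist.} 3.
\item Skovgaard, I.M. (1990). On the density of minimum contrast estimators. \emph{Ann. Statist.} 18.
\item Stute, W. and Zhu, L.-X. (2002). Model checks for generalized linear models. \emph{Scand. J. Statist.} 29.
\item Surjanovic, N., Lockhart, R. and Loughin, T.M. (2020). A generalized Hosmer-Lemeshow goodness-of-fit test for a family of generalized linear models. arXiv:2007.11049.
\item Yarnold, J.K. (1972). Asymptotic approximations for the probability that a sum of lattice random vectors lies in a convex set. \emph{Ann. Math. Statist.} 43.
\end{list}}

\end{document}
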